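# Deconvolution is nearly sample-optimal for mixtures with random centers from a finite set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k$ centers be drawn independently from a known prior on $N$ candidate points in $\mathbb R^d$, and consider the equal-weight mixture of standard Gaussians at these centers. The candidates lie in a ball of radius $O(\sqrt d)$ and are at least a fixed constant apart; the prior is otherwise arbitrary. Let $k,d\to\infty$ with $k,n\le e^{O(d)}$. Suppose that some estimator, however slow, uses $n$ samples to trap a fraction $\beta$ of the centers in a set of prior mass $o(1)$. We give a deconvolution algorithm that then finds an expected fraction $\beta-o(1)$ of the centers exactly. It uses $n\exp(O(\sqrt d\log^2 d))$ samples and time polynomial in $N$, $k$ and the sample size. When $d=\Theta(\log k)$ and $N=\mathrm{poly}(k)$, the overhead is $k^{o(1)}$, so there is no statistical-computational gap even in the degree of the polynomial. The same holds for products of densities from a fixed, finite, linearly independent family with finite pairwise $\chi^2$-divergences. For symmetric families under the uniform prior, we give a single-letter formula for the optimal degree.

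## 1 Introduction

Chakraborty and Narayanan [1] used a truncated Fourier deconvolution to learn a mixture of $k\ge 2^d$ standard Gaussians in polynomial time, at separation $c\sqrt d$ for any constant $c>0$. The degree of their polynomial is a large constant depending on $c$, and by Regev and Vijayaraghavan [2] it must diverge as $c\to0$. In this regime the degree is therefore the quantity that measures the difficulty of the problem. Deconvolution uses only linear statistics of the data, so one might expect its degree to be worse than that of an exhaustive likelihood search.

We show that, for random centers, a suitable deconvolution loses nothing in the degree. This holds for every prior on the candidates, and well beyond Gaussian components.

Fix probability densities $\{p_\theta\}_{\theta\in\Theta}$ with $|\Theta|=N$, and a prior $\pi$ with positive entries on $\Theta$. The *centers* $\theta_1,\dots,\theta_k$ are independent draws from $\pi$. We observe independent samples from
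$$\mu=\frac1k\sum_{j=1}^k p_{\theta_j}.$$
Let $x_\theta$ be the number of $j$ with $\theta_j=\theta$. Fix a constant $C_0\ge1$, let $d\ge2$, and assume one of the following.

* **(G)** $p_\theta$ is the density of $N(\theta,I_d)$. The set $\Theta$ lies in the ball of radius $C_0\sqrt d$ about the origin, and has minimum distance $\Delta\ge 1/C_0$.
* **(P)** $\Theta\subseteq A^d$ and $p_\theta(y)=\prod_i w_{\theta_i}(y_i)$. Here $\{w_a\}_{a\in A}$ is a fixed finite family of linearly independent densities with $\int w_a^2/w_b<\infty$ for all $a,b$.

Case (G) covers any lattice of constant spacing within the ball. Case (P) covers noisy strings. It also covers axis-aligned Gaussians with different covariances, if the coordinate means and variances come from a fixed finite set with variance ratios below $2$.

Our benchmark is a very weak form of learning:
$$\mathrm{Adv}(k,n)=\sup_{\hat S}\Big\{\mathbb P[\theta_1\in\hat S]-\mathbb E\,\pi(\hat S)\Big\},$$
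where $\hat S\subseteq\Theta$ ranges over all estimators based on $n$ samples. For example, suppose $k$ estimated points come within distance $r$ of a fraction $\beta$ of the centers, and every ball of radius $r$ has prior mass $o(1/k)$. Then $\mathrm{Adv}\ge\beta-o(1)$.

Running times count arithmetic operations, evaluations of the densities, and draws from them. Implicit constants depend only on $C_0$ and $\{w_a\}$.

**Main Theorem.** *Assume (G) or (P), let $k,n\le e^{C_0d}$, and let $\pi$ be any prior. There is a randomized algorithm that takes $\pi,k,n$ and*
$$n'=n\exp\big(O(\sqrt d\log^2d)\big)$$
*samples, runs in time $\mathrm{poly}(N,k,n')$, and outputs a list of candidates with multiplicities, such that:*

1. *with probability at least $1-1/d$, every listed candidate is a center and has the correct multiplicity;*
2. *the expected fraction of the centers that are listed is at least $\mathrm{Adv}(k,n)-2/d-k^{-1/2}$.*

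The proof also locates the threshold. Call the family in (P) *symmetric* if, for all $a,b\in A$, there are a permutation $\varpi$ of $A$ with $\varpi(a)=b$ and a measure-preserving bijection $t$ of the sample space such that $w_{\varpi(c)}\circ t=w_c$ for every $c\in A$.

Put $q=|A|^{-1}\sum_a w_a$ and $\ell_a=w_a/q$. Let $\sigma_1,\dots,\sigma_{|A|}\in(0,1]$ be the eigenvalues of the matrix $K_{ab}=|A|^{-1}\int\ell_a\ell_b\,q$. Define
$$\Psi(s)=\begin{cases}\log\int \ell_a^{1+s}q,&0\le s\le1,\\[2pt] s\log\sum_i\sigma_i^{1/s},& s\ge1,\end{cases}
\qquad E(R)=\sup_{s\ge0}\{sR-\Psi(s)\}.$$
By symmetry the first line does not depend on $a$, and both lines equal $\log\operatorname{tr}K$ at $s=1$.

**Theorem 2.** *Assume (P) with a symmetric family and the uniform prior on $A^d$. Fix $0<R<\log|A|$ and $\alpha\ge0$. Let $k=\lceil e^{Rd}\rceil$, $n=\lceil ke^{\alpha d}\rceil$ and $d\to\infty$.*

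1. *If $\alpha<E(R)$, then $\mathrm{Adv}(k,n)\to0$.*
2. *If $\alpha>E(R)$, then all centers can be recovered exactly from $n$ samples in time $\mathrm{poly}(k)$, with probability $1-o(1)$.*

The sample complexity in this case is thus $k^{1+E(R)/R+o(1)}$.

### 1.1 Earlier works on mixture learning

Most work asks which separations permit polynomial complexity, and leaves the degree unspecified. After [1, 2], Qiao et al. [3] nearly determined the critical separation in low dimension. Li and Liu [4] gave a polynomial-time algorithm at separation $(\log k)^{1/2+c}$ in all dimensions. Recent work treats density estimation without separation [5] and components with slow Fourier decay [6]. For noisy strings, De, Saks and Tang [7] gave a polynomial-time algorithm.

The closest work is that of Romanov, Bendory and Ordentlich [8], on centers drawn uniformly from a sphere. They showed that learning is as easy as with labeled samples when $(\log k)/d$ is below the Gaussian channel capacity, and harder above it. They did not determine the degree above capacity.

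| Reference | Centers | Samples |
|---|---|---|
| [1] | worst case, separation $c\sqrt d$, $k\ge2^d$ | $k^{O_c(1)}$ |
| [3] | worst case, $d=O(\log k/\log\log k)$, separation about $d/\sqrt{\log k}$ | $k^{O(1)}$ |
| [8] | uniform on a sphere | optimal order below capacity |
| Main Theorem | any known prior under (G) or (P), $d=\Theta(\log k)$ | optimal up to $k^{o(1)}$ |
| Theorem 2 | uniform on $A^d$, symmetric family | $k^{1+E(R)/R+o(1)}$ |

Our results concern random centers, so they do not contain the worst-case results above.

Several ideas are borrowed:

* Wiener filtering with successive cancellation comes from multiuser detection [9].
* Isolating a point by a Chebyshev polynomial comes from [10].
* Our information bound follows the covering method of Yang and Barron [11].
* The branch $s\le1$ of $E(R)$ is the known soft-covering exponent [12].

Three results in other models are similar in spirit. They are the optimality of linear estimators in population recovery [13], the tractability of sparse regression with arbitrary design and random support [14], and the all-or-nothing phenomenon [15].

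### 1.2 Our contributions

1. We give one algorithm that is nearly sample-optimal for every prior under (G) or (P). No symmetry or incoherence is assumed.
2. We show that weakly locating centers and finding them exactly cost the same number of samples, up to the stated overhead.
3. In the symmetric case we compute the degree at every rate $R<\log|A|$. At high rates it is governed by Schatten quasi-norms of the one-letter matrix $K$.

### 1.3 Organization of the paper

Section 2 outlines the method. Section 3 states a preprocessing step for filters. Section 4 describes the algorithm, and Section 5 bounds the information that it leaves unused. Sections 6 and 7 contain discussion and open problems. All proofs are in the appendices.

## 2 Outline of the techniques

The algorithm determines the multiplicities $x_\theta$ one at a time. Each is found exactly, so the centers not yet found remain independent with a known law. We can therefore compute the conditional mean $\lambda$ of the data's intensity, which we call the background.

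There are two ways to find a test. If some candidate puts noticeable mass where it is not much smaller than the background, we count samples in that region. Otherwise we cut these regions out of the candidate densities and apply the Wiener deconvolution filter to what remains. The cutoff keeps the filter bounded. It plays the part of the frequency cutoff in [1], but is made in sample space.

In both cases we test the candidate that responds *most strongly* to the filter, which need not be the one the filter was built for. No other undecided candidate then responds more strongly. A polynomial of degree $O(\sqrt d\log d)$ suppresses all other responses enough to make the test exact with high probability.

If neither method gives a test, the fluctuation of the mixture around the background lies close to a subspace of dimension much less than $k$. The samples then carry $o(k)$ nats about the remaining centers, and no estimator can locate a constant fraction of them.

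## 3 Preprocessing: sharpening a filter

Logarithms are natural. Throughout, $n$ is the benchmark's sample size, and
$$f_\theta=\frac nk\,p_\theta,\qquad \Lambda=n\mu=\sum_j f_{\theta_j},\qquad L=\log(10Nknd),\qquad \tau=\frac{c_1}{d^2L}.$$
Here $c_1\le 1/100$ is a sufficiently small absolute constant. In both cases $\log N=O(d\log d)$, so $1/\tau=d^{O(1)}$.

Under (P), let $\Omega$ be the whole sample space. Under (G), let $\Omega$ be a centered ball of radius $O(\sqrt d)$ with $\int_{\Omega^c}f_\theta\le\tau$ for all $\theta$. Such a ball exists by Gaussian concentration, since $n\le e^{C_0d}$.

A *filter* is a bounded function $g$ that vanishes off $\Omega$. Its *response* is $h(\theta)=\int gf_\theta$. The next lemma is proved in Appendix B.1.

**Lemma 3.** *There is $B=\exp(O(\sqrt d\log^2d))$, $B\ge1$, with the following property. For every filter $g$ and every $\theta^*\in\Theta$ there are a function $g^*$ and numbers $\rho(\theta)$, with $\rho(\theta^*)=1$ and $|\rho(\theta)|\le\tau^2$ for $\theta\ne\theta^*$, such that for all $\theta\in\Theta$*
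$$\int g^*f_\theta=\rho(\theta)h(\theta),\qquad \int (g^*)^2f_\theta\le B^2\int g^2f_\theta,\qquad \|g^*\|_\infty\le B\|g\|_\infty .$$

The algorithm draws $n'=Mn$ samples $X_1,\dots,X_{Mn}$, where $M=\lceil B^2\tau^{-4}\rceil$.

## 4 The learning algorithm

### 4.1 States

A *state* is a set $U\subseteq\Theta$ of undecided candidates, together with the values $x_\theta$ for $\theta\notin U$. Put
$$u=k-\sum_{\theta\notin U}x_\theta,\qquad \kappa_\theta=u\,\pi(\theta\mid U),\qquad \lambda=\sum_{\theta\notin U}x_\theta f_\theta+\sum_{\theta\in U}\kappa_\theta f_\theta .$$
Then $\int\lambda=n$. Under the *law of the state*, the decided multiplicities are fixed and the other $u$ centers are independent draws from $\pi(\cdot\mid U)$. Sums involving $\kappa$ always range over $U$.

### 4.2 Deconvolution

Suppose $u>0$. For $\theta\in U$ define
$$A_\theta=\{y\in\Omega: f_\theta(y)>\tau\lambda(y)\},\qquad v_\theta=\frac{f_\theta}{\lambda}\,\mathbf 1_{\Omega\setminus A_\theta},\qquad r_\theta=f_\theta-\lambda v_\theta\ge0 ,$$
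with $0/0=0$. Inner products and unmarked norms are those of $L^2(\lambda)$. Put
$$Sg=\sum_\theta\kappa_\theta\langle g,v_\theta\rangle v_\theta,\qquad a_\theta=\int_{A_\theta}f_\theta,\qquad s_\theta=\langle v_\theta,(I+S)^{-1}v_\theta\rangle .$$
Pointwise we have
$$0\le v_\theta\le\tau,\qquad \sum_\theta\kappa_\theta v_\theta^2\le\tau,\qquad \sum_\theta\kappa_\theta r_\theta\le\lambda. \tag{1}$$

**Definition 4.** Let $G=2/\tau$. A filter is *usable for* $\theta^*\in U$ if $h(\theta^*)=1$, $|h|\le2$ on $U$, and each of
$$\|g\|_\infty^2,\qquad \int g^2\lambda,\qquad \max_{\theta\in U}\int g^2f_\theta,\qquad \sum_\theta\kappa_\theta h(\theta)^2 \tag{2}$$
is at most $G^2$. A state is *quiet* if $u=0$, or if $a_\theta\le2\tau$ and $s_\theta\le2\tau$ for all $\theta\in U$.

The next lemma, proved in Appendix B.2, shows that every state that is not quiet has a usable filter.

**Lemma 5.** *Let $\theta\in U$, and suppose that either*

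* *(a) $a_\theta\ge\tau$ and $g_0=\mathbf 1_{A_\theta}$; or*
* *(b) $a_{\theta'}\le2\tau$ for all $\theta'\in U$, $s_\theta\ge\tau$, and $g_0=(I+S)^{-1}v_\theta$.*

*Let $h_0$ be the response of $g_0$, and let $\theta^*$ maximize $|h_0|$ on $U$. Then $g=g_0/h_0(\theta^*)$ is usable for $\theta^*$. In fact $|h|\le1$ on $U$, and the quantities in (2) are at most $\tau^{-2}$.*

### 4.3 Reading off a multiplicity

For a filter usable for $\theta^*$, take $g^*$ and $\rho$ from Lemma 3 and form
$$Z=\frac1M\sum_{i=1}^{Mn}g^*(X_i)-\sum_{\theta\notin U}x_\theta\rho(\theta)h(\theta)-\sum_{\theta\in U\setminus\{\theta^*\}}\kappa_\theta\rho(\theta)h(\theta). \tag{3}$$

**Proposition 6.** *For a fixed state and usable filter, under the law of the state, $|Z-x_{\theta^*}|\le1/4$ with probability at least $1-5e^{-L}$.*

The proof is in Appendix B.3.

> **Algorithm Peel.** Start with $U=\Theta$. While $u>0$:
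>
> 1. If some $a_\theta>3\tau/2$, take the filter of Lemma 5(a).
> 2. Otherwise, if some $s_\theta>3\tau/2$, take the filter of Lemma 5(b).
> 3. If neither applies, stop.
> 4. Set $x_{\theta^*}$ to the integer in $[0,u]$ nearest to $Z$, remove $\theta^*$ from $U$, and update the state. Stop if $U$ is empty.
>
> Output the decided candidates that have positive multiplicity.

Every round uses the same samples, and there are at most $N$ rounds.

### 4.4 Monte Carlo evaluation

The functions $\lambda$, $\mathbf 1_{A_\theta}$ and $v_\theta$ can be evaluated exactly. The Wiener filter equals $v_\theta-\sum_{\theta'}\sqrt{\kappa_{\theta'}}\,z_{\theta'}v_{\theta'}$, where
$$(I+\Gamma)z=\big(\sqrt{\kappa_{\theta'}}\langle v_{\theta'},v_\theta\rangle\big)_{\theta'},\qquad \Gamma_{\theta'\theta''}=\sqrt{\kappa_{\theta'}\kappa_{\theta''}}\langle v_{\theta'},v_{\theta''}\rangle .$$
This system has polynomially bounded entries, and $\|(I+\Gamma)^{-1}\|\le1$.

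Every integral that we need, including those defining $g^*$, is the mean of a polynomially bounded function under a density that we can sample. By Hoeffding's inequality, all of them can be estimated to any prescribed inverse-polynomial accuracy in time $\mathrm{poly}(N,k,n')$, with total failure probability at most $1/(2d)$. The normalizer $|h_0(\theta^*)|$ is at least $\tau/2$ (Appendix B.2). Hence the filter in supremum norm, its responses, and $Z$ can also be computed to such accuracy.

The constants leave room for these errors. The threshold $3\tau/2$ lies strictly between $\tau$ and $2\tau$. Lemma 5 beats Definition 4 by constant factors. Rounding tolerates any error below $1/2$. So when the estimates are accurate, each computed filter is usable up to a negligible normalization error, and Step 3 is reached only in a quiet state.

## 5 Bounding the remaining information

The next proposition is the reason that linear filters suffice. It is proved in Appendix B.4.

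**Proposition 7.** *Under the law of a quiet state, the mutual information between the $u$ undecided centers and $n$ samples from $\mu$ is at most*
$$Ck\tau\log(Nkn/\tau),$$
*where $C$ is absolute. For small enough $c_1$, this is at most $k/(2d^2)$.*

## 6 Discussion

### 6.1 The three regimes of Theorem 2

Let $R_1$ and $R_2$ be the left and right derivatives of $\Psi$ at $1$. Appendix D shows the following.

* For $R<R_1$, we have $E(R)=\sup_{s\le1}\{sR-\Psi(s)\}$. A center is detected through its few unusually informative samples. This branch vanishes up to the channel capacity $\Psi'(0)$.
* For $R_1\le R<R_2$, we have $E(R)=R-\log\operatorname{tr}K$.
* For $R\ge R_2$, we have $E(R)=\sup_{s\ge1}\{sR-\Psi(s)\}$. The cost is that of resolving the $k$-th eigenvalue of $K^{\otimes d}$.

For example, take standard Gaussians centered at random points of $\{\pm b\}^d$. The eigenvalues of $K$ are $1$ and $\sigma=\mathbb E\tanh^2(bY)$, where $Y\sim N(b,1)$. Write $H_2$ for binary entropy, with inverse taking values in $[0,1/2]$. For $H_2(\sigma/(1+\sigma))\le R<\log2$, the sample complexity is
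$$k^{\,1+H_2^{-1}(R)\log(1/\sigma)/R+o(1)} .$$
Since $\sigma\sim b^2$ as $b\to0$, this gives the exact rate at which the degree diverges in this model. For binary strings with flip probability $p\in(0,1/2)$, the same formula holds with $\sigma=(1-2p)^2$.

### 6.2 Components with different covariances

It is observed in [1] that different covariances leave no common Fourier factor to divide out. The operator $(I+S)^{-1}$ needs no such factor. For instance, Theorem 2 applies to the pair $N(0,\mathrm{diag}(1,b))$, $N(0,\mathrm{diag}(b,1))$ with $1<b<2$. All components of the resulting mixture have the same mean.

### 6.3 Why the candidate set is finite

Exact answers keep the undecided centers independent of the next filter. Under a continuous prior, the estimation errors in the centers already found would depend on those not yet found. Our proof does not control this dependence.

## 7 Conclusion and open problems

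Under (G) or (P), for equal weights and random centers with a known prior, truncated deconvolution with peeling matches every estimator up to a factor $\exp(O(\sqrt d\log^2d))$ in the sample size. We leave open the extension to continuous priors and to unknown real weights. We also leave open a single-letter formula for product priors without symmetry.

## References

1. S. Chakraborty, H. Narayanan. A Fourier analytic approach to Gaussian mixture learning. arXiv:2004.05813.
2. O. Regev, A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. FOCS 2017.
3. M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey, M. Zaheer. A Fourier approach to mixture learning. arXiv:2210.02415.
4. J. Li, A. Liu. Clustering mixtures with almost optimal separation in polynomial time. arXiv:2112.00706.
5. Do Ngoc Tuan, Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
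6. A. Kalavasis, P. K. Kothari, S. Li, M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.
7. A. De, M. Saks, S. Tang. Noisy population recovery in polynomial time. FOCS 2016.
8. E. Romanov, T. Bendory, O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. arXiv:2202.07707.
9. M. K. Varanasi, T. Guess. Optimum decision feedback multiuser equalization with successive decoding achieves the total capacity of the Gaussian multiple-access channel. Asilomar 1997.
10. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.
11. Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Ann. Statist., 1999.
12. M. Bastani Parizi, E. Telatar, N. Merhav. Exact random coding secrecy exponents for the wiretap channel. IEEE Trans. Inform. Theory, 2017.
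13. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT 2017.
14. G. Chandrasekaran, R. Meka, K. Stavropoulos. Sparse linear regression is easy on random supports. Preprint, 2025.
15. G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. COLT 2019.
16. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

## Appendix A. Technical tools

### A.1 Concentration

Let $Y=\sum Y_i$ be a sum of independent variables with $\sum\mathbb EY_i^2\le V$. We use three standard bounds [16, Chapter 2].

* **(i)** If $|Y_i|\le b$, then $|Y-\mathbb EY|\le\sqrt{2Vt}+2bt$ with probability at least $1-2e^{-t}$.
* **(ii)** If $Y_i\in[0,1]$ and $\mathbb EY\le1$, then $\mathbb P[Y>2+t]\le e^{-t}$.
* **(iii)** If $Y_i\ge0$, then $\mathbb P[Y-\mathbb EY<-t]\le e^{-t^2/(2V)}$.

### A.2 A polynomial

For $0<a<1$, let $Q(t)=T_p(1+a-t)/T_p(1+a)$, where $T_p$ is the Chebyshev polynomial. Then $Q(0)=1$, and the absolute values of the coefficients of $Q$ sum to at most $9^p$. Since $T_p(1+a)\ge\frac12(1+\sqrt{2a})^p$, some $p=O(a^{-1/2}\log(1/\tau))$ gives $|Q|\le\tau^2$ on $[a,1]$.

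### A.3 Entropy and Hellinger distance

Suppose $\int\Lambda=n$ and $0\le\Lambda\le W\hat\Lambda$, with $W\ge e$ and $\hat\Lambda$ integrable. Then
$$n\,\mathrm{KL}\Big(\frac\Lambda n\,\Big\|\,\frac{\hat\Lambda}{\int\hat\Lambda}\Big)\le\int\Big(\Lambda\log\frac\Lambda{\hat\Lambda}-\Lambda+\hat\Lambda\Big)\le9\log W\int\big(\sqrt\Lambda-\sqrt{\hat\Lambda}\big)^2. \tag{4}$$
The first inequality follows from $\log z\le z-1$. For the second, $t\log t-t+1$ is at most $(t-1)^2\le9(\sqrt t-1)^2$ when $t\le4$. It is at most $4(\sqrt t-1)^2\log t$ when $t\ge4$.

## Appendix B. Proofs

### B.1 Proof of Lemma 3

*Case (G).* For $z\in\mathbb R^d$ define
$$(\mathcal T_zg)(y)=g(y-z)\exp\big(z\cdot(y-\theta^*)-|z|^2/2\big).$$
A change of variables gives
$$\int(\mathcal T_zg)f_\theta=e^{z\cdot(\theta-\theta^*)}h(\theta),\qquad \int(\mathcal T_zg)^2f_\theta=\int g(y)^2e^{z\cdot(y+\theta-2\theta^*)+|z|^2/2}f_\theta(y)\,dy .$$
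Since $g$ vanishes off $\Omega$, applying $\mathcal T_z$ multiplies its $L^\infty$ and $L^2(f_\theta)$ norms by at most $\exp(O(|z|\sqrt d+|z|^2))$.

Put
$$D(\theta)=\sum_{i=1}^d\Big(2\cosh\frac{\theta_i-\theta_i^*}{\sqrt d}-2\Big),$$
where subscripts denote coordinates. Then $D(\theta^*)=0$. For $\theta\ne\theta^*$ we have $\Delta^2/d\le D(\theta)<C_2$, with a constant $C_2=C_2(C_0)\ge1$.

Take $\rho=Q(D/C_2)$, with $a=\Delta^2/(C_2d)$ in A.2, so that $p=O(\sqrt d\log d)$. Expanding gives
$$\rho(\theta)=\sum_zc_z\,e^{z\cdot(\theta-\theta^*)},$$
with at most $(2d+1)^p$ terms, $|z|\le p/\sqrt d$, and $\sum|c_z|\le(36d)^p$. The function $g^*=\sum_zc_z\mathcal T_zg$ has the required properties, with
$$B=(36d)^pe^{O(p+p^2/d)}=\exp\big(O(\sqrt d\log^2d)\big).$$

*Case (P).* By linear independence there are bounded functions $\psi_a$ with $\int\psi_aw_b=\mathbf 1\{a=b\}$. Let $\mathcal M_i$ integrate out coordinate $i$ against $w_{\theta_i^*}$ and then multiply by $\psi_{\theta_i^*}(y_i)$. Then
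$$\int(\mathcal M_ig)f_\theta=\mathbf 1\{\theta_i=\theta_i^*\}\,h(\theta).$$
The operator $\mathcal M_i$ has norm $O(1)$ on $L^\infty$. It also has norm $O(1)$ on each $L^2(f_\theta)$, because
$$\Big(\int\phi\, w_a\Big)^2\le\int\phi^2w_b\int w_a^2/w_b .$$
Thus $\mathcal D=d^{-1}\sum_i(I-\mathcal M_i)$ has norm $O(1)$ on these spaces. It multiplies the response at $\theta$ by the relative Hamming distance from $\theta^*$.

Take $g^*=Q(\mathcal D)g$ with $a=1/d$. This gives $B=e^{O(p)}$ with $p=O(\sqrt d\log d)$. The $\mathcal M_i$ are commuting idempotents, so $g^*$ expands into at most $(d+1)^p$ terms. ∎

### B.2 Proof of Lemma 5

Let $H=|h_0(\theta^*)|$.

*(a)* Here $H\ge a_\theta\ge\tau$ and $\int_{A_\theta}\lambda\le a_\theta/\tau\le H/\tau$. For $g=\mathbf 1_{A_\theta}/H$ and $\theta'\in U$, this gives
$$\|g\|_\infty\le\frac1\tau,\qquad \int g^2\lambda\le\frac1{\tau H}\le\frac1{\tau^2},\qquad \int g^2f_{\theta'}\le\frac1H\le\frac1\tau .$$
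As $0\le h\le1$ on $U$, we also have $\sum\kappa h^2\le\sum\kappa h\le\int g\lambda\le1/\tau$.

*(b)* Write $s=s_\theta$. Then $\|g_0\|^2+\langle g_0,Sg_0\rangle=s$, and $\int r_{\theta'}\le3\tau$ for all $\theta'\in U$. From $g_0=v_\theta-Sg_0$, Cauchy–Schwarz and (1),
$$|g_0|\le\tau+\sqrt{s\tau}\le2\sqrt{s\tau}.$$
Hence
$$H\ge h_0(\theta)=s+\int g_0r_\theta\ge s-6\tau\sqrt{s\tau}\ge s/2 .$$
Therefore $\|g\|_\infty\le4$ and $\int g^2\lambda\le4/\tau$. For $\theta'\in U$,
$$\int g^2f_{\theta'}\le\tau\int g^2\lambda+16\cdot3\tau\le5 .$$
Finally, by Cauchy–Schwarz and (1),
$$\sum\kappa h_0^2\le2\langle g_0,Sg_0\rangle+6\tau\sum_{\theta'}\kappa_{\theta'}\int g_0^2r_{\theta'}\le2s .$$
So $\sum\kappa h^2\le8/\tau$. All four quantities are at most $\tau^{-2}$, since $\tau\le1/100$. ∎

### B.3 Proof of Proposition 6

Label the undecided centers $\theta_1,\dots,\theta_u$. Write $Z-x_{\theta^*}=Z_1+Z_2$, where
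$$Z_1=\sum_{j\le u}(Y_j-\mathbb EY_j),\qquad Y_j=\rho(\theta_j)h(\theta_j)\mathbf 1\{\theta_j\ne\theta^*\},$$
$$Z_2=\frac1M\sum_ig^*(X_i)-\int g^*\Lambda .$$

We have $|Y_j|\le2\tau^2$ and $\sum\mathbb EY_j^2\le\tau^4G^2=4\tau^2$. By (i), $|Z_1|=O(\tau L)$ except with probability $2e^{-L}$.

The variables $G^{-2}\int g^2f_{\theta_j}$, for $j\le u$, lie in $[0,1]$ and have total mean at most $1$. The decided centers contribute at most $\int g^2\lambda$ to $\int g^2\Lambda$. By (ii),
$$\int g^2\Lambda\le G^2(3+L)$$
except with probability $e^{-L}$.

Condition on centers satisfying this bound. The summands $g^*(X_i)/M$ are bounded by $BG/M\le2\tau^3$. Their second moments sum to at most $B^2G^2(3+L)/M\le4\tau^2(3+L)$. By (i), $|Z_2|=O(\tau L)$ except with probability $2e^{-L}$.

The constants here are absolute and $\tau L\le c_1$. So $|Z_1|+|Z_2|\le1/4$ when $c_1$ is small. ∎

### B.4 Proof of Proposition 7

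Assume $u>0$, and write $\Lambda=\lambda(1+\xi)+\zeta$, where
$$\xi=\sum_{j\le u}v_{\theta_j}-\sum_\theta\kappa_\theta v_\theta,\qquad \zeta=\sum_{j\le u}r_{\theta_j}-\sum_\theta\kappa_\theta r_\theta .$$
We have $1+\xi\ge0$, because $\sum\kappa_\theta v_\theta\le1$. Since $\int r_\theta\le3\tau$, we also have $\mathbb E\int|\zeta|\le6k\tau$.

*Step 1: a short description of $\xi$.* Quietness gives
$$\operatorname{tr}S(I+S)^{-1}=\sum\kappa_\theta s_\theta\le2k\tau .$$
So the eigenvalues $\nu_i$ of $S$ satisfy
$$\sum_i\min(1,\nu_i)\le4k\tau. \tag{5}$$
Project $\xi$ onto the eigenvectors with $\nu_i>1$, of which there are at most $4k\tau$. Round the coordinates to integers, and call the result $\hat\xi$. The covariance operator of $\xi$ is at most $S$, so (5) gives
$$\mathbb E\|\xi-\hat\xi\|^2\le5k\tau .$$
Also $|\xi|\le k$ pointwise, so $\|\xi\|\le k\sqrt n$. The entropy of $\hat\xi$ is therefore at most $4k\tau\log(2k\sqrt n+2)$.

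*Step 2: the description predicts the data.* Set
$$\hat\Lambda=\lambda(1+\hat\xi)_++\frac\tau N\sum_{\theta\in\Theta}p_\theta ,$$
so that $\Lambda\le(nN/\tau)\hat\Lambda$. Pointwise,
$$\Big(\sqrt{1+\xi}-\sqrt{(1+\hat\xi)_+}\Big)^2\le2(\xi-\hat\xi)^2+\mathbf 1\{\xi<-1/2\}.$$
To see this, bound the left side by $(\xi-\hat\xi)^2/(1+\xi)$ when $\xi\ge-1/2$. Otherwise bound it by $|\xi-\hat\xi|\le1+(\xi-\hat\xi)^2$.

By (1) and (iii), $\mathbb P[\xi(y)<-1/2]\le e^{-1/(8\tau)}\le\tau/n$ for every $y$. Now apply the triangle inequality through $\lambda(1+\xi)$ and $\lambda(1+\hat\xi)_+$, using $(\sqrt x-\sqrt y)^2\le|x-y|$ for the first and last steps. This gives
$$\mathbb E\int\big(\sqrt\Lambda-\sqrt{\hat\Lambda}\big)^2\le3\,(6k\tau+10k\tau+\tau+\tau)\le54k\tau .$$

*Step 3: the information bound.* Let $X^n$ denote the samples. Since $\hat\xi$ is a function of the centers, the chain rule gives
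$$I(\theta_1,\dots,\theta_u;X^n)\le H(\hat\xi)+I(\theta_1,\dots,\theta_u;X^n\mid\hat\xi).$$
The last term is at most the expected divergence of $\mu^{\otimes n}$ from any law determined by $\hat\xi$. Choose the law $(\hat\Lambda/\int\hat\Lambda)^{\otimes n}$. By (4), the term is at most $486\,k\tau\log(nN/\tau)$. Together with Step 1, this proves the first claim.

The second claim follows from $\tau\log(Nkn/\tau)\le c_1(4+\log(1/c_1))/d^2$. ∎

## Appendix C. Analysis of Algorithm Peel

We prove the Main Theorem. The sample and time bounds follow from Sections 3 and 4.4.

Consider the *ideal run*. It chooses filters with the same internal randomness as the algorithm, but in Step 4 it is told which indices $j$ have $\theta_j=\theta^*$. It never looks at the samples.

By induction, conditional on its internal randomness and its history, the centers have the law of the current state. Indeed, learning which of several independent draws from $\pi(\cdot\mid U)$ equal $\theta^*$ leaves the others independent with law $\pi(\cdot\mid U\setminus\{\theta^*\})$.

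Proposition 6 therefore applies to each round of the ideal run. Except with probability
$$5Ne^{-L}+\frac1{2d}\le\frac1d,$$
all Monte Carlo estimates are accurate and every statistic rounds correctly. On that event the actual run coincides with the ideal run. This proves part 1.

For part 2, we first control $Y=u-k\pi(U)$ along the ideal run. In a round that replaces $U$ by $U'$, the new count $u'$ is conditionally binomial with parameters $u$ and $b=\pi(U')/\pi(U)$. So $Y'$ has conditional mean $bY$. Its conditional variance is $ub(1-b)$, which is at most the conditional mean of $u-u'$. Summing over rounds from $Y=0$ gives $\mathbb EY^2\le k$ at termination. Thus
$$\mathbb E\,|u/k-\pi(U)|\le k^{-1/2}. \tag{6}$$

Now let $\hat S$ be any estimator based on $n$ samples. Condition on the internal randomness and the full history of the ideal run. Except with probability $1/(2d)$, the final state is quiet.

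In a quiet state the undecided centers are independent, so Proposition 7 gives
$$\sum_{j\text{ undecided}}I(\theta_j;X^n)\le \frac{k}{2d^2}.$$
By Pinsker's inequality and Cauchy–Schwarz, still conditionally,
$$\frac1k\sum_{j\text{ undecided}}\mathbb P[\theta_j\in\hat S]\le\frac uk\,\mathbb E\,\pi(\hat S\mid U)+\frac1{2d}\le\mathbb E\,\pi(\hat S)+\Big|\frac uk-\pi(U)\Big|+\frac1{2d}.$$
Add the decided centers, remove the conditioning, and use (6):
$$\mathbb P[\theta_1\in\hat S]-\mathbb E\,\pi(\hat S)\le\mathbb E\,(1-u/k)+k^{-1/2}+1/d .$$
The actual run lists an expected fraction of at least $\mathbb E(1-u/k)-1/d$ of the centers. Taking the supremum over $\hat S$ proves part 2. ∎

## Appendix D. Proof of Theorem 2

We use only the initial state. Put $m=n/k$ and $\ell_\theta(y)=\prod_i\ell_{\theta_i}(y_i)$. Then
$$\lambda=nq^{\otimes d},\qquad \kappa_\theta=k/N,\qquad A_\theta=\{\ell_\theta>\tau k\}.$$
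Let $\bar v_\theta=f_\theta/\lambda=\ell_\theta/k$, and define $\bar S$ like $S$, with $\bar v_\theta$ in place of $v_\theta$.

The Gram matrix of the vectors $\sqrt{\kappa_\theta}\,\bar v_\theta$ is $mK^{\otimes d}$. So the nonzero eigenvalues of $\bar S$ are $m\sigma_J$, where $J=(j_1,\dots,j_d)$ and $\sigma_J=\prod_i\sigma_{j_i}$.

### D.1 Below the threshold

Choose $s>0$ with $\delta:=sR-\Psi(s)-\alpha>0$. We show that for large $d$ no filter is usable. Suppose $g$ is usable for $\theta$, and recall that $G=d^{O(1)}$.

If $s\le1$, split the response according to whether $\ell_\theta>k$:
$$1\le G\int_{\ell_\theta>k}f_\theta+G\Big(\int_{\ell_\theta\le k}f_\theta\,\frac{\ell_\theta}k\Big)^{1/2}.$$
Both integrals are at most $\int f_\theta(\ell_\theta/k)^s=O(e^{-\delta d})$, a contradiction.

If $s\ge1$, Cauchy–Schwarz and symmetry give
$$1\le\langle g,(I+\bar S)g\rangle\,\langle\bar v_\theta,(I+\bar S)^{-1}\bar v_\theta\rangle\le\frac{2G^2}k\sum_J\frac{m\sigma_J}{1+m\sigma_J}\le\frac{2G^2}k\sum_J(m\sigma_J)^{1/s}.$$
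The right side is $O(G^2e^{-\delta d/s})$, again a contradiction.

By Lemma 5, the initial state is quiet. Proposition 7 and Pinsker's inequality, as in Appendix C, give $\mathrm{Adv}(k,n)\le1/(2d)$.

### D.2 Above the threshold

It suffices to show that, for every fixed $\alpha>E(R)$, the initial state is not quiet when $d$ is large. To see this, apply the claim with $\alpha'\in(E(R),\alpha)$. Lemma 5 gives a usable filter. By symmetry, every $\theta$ maximizes the absolute response of one of the $N$ filters in that lemma.

We can then run all $N$ tests from the initial state. By Proposition 6 and Section 4.4, they all succeed with probability at least $1-1/d$. They use $ke^{\alpha'd+o(d)}\le n$ samples and time $\mathrm{poly}(k)$.

So suppose that the initial state is quiet. Define $Tc=\sum\sqrt{\kappa_\theta}\,c_\theta v_\theta$, and define $\bar T$ likewise with $\bar v_\theta$. By Cauchy–Schwarz and (1),
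$$\|(\bar T-T)c\|^2\le\int\frac{\sum\kappa_\theta r_\theta}{\lambda}\sum c_\theta^2r_\theta\le2\tau|c|^2 .$$
Hence corresponding singular values of $T$ and $\bar T$ differ by at most $1$. Since $S=TT^*$, (5) has two consequences:
$$\#\{J:m\sigma_J\ge4\}<k, \tag{7}$$
$$m\int_{\ell_\theta\le\tau k}\ell_\theta^2\,q^{\otimes d}=\operatorname{tr}S\le3k+2m\sum_{k\text{ largest}}\sigma_J . \tag{8}$$
We obtain a contradiction in each of three exhaustive cases.

*Case $R<R_1$.* Apply Cramér's theorem to the sum $\log\ell_\theta$ under $p_\theta$. It gives $a_\theta\ge m\,e^{-dE_1(R)-o(d)}$, where
$$E_1(R)=\sup_{s\ge0}\Big\{sR-\log\int\ell_a^{1+s}q\Big\}.$$
By concavity and $R<R_1$, the supremum is attained in $[0,1]$. Thus $E_1(R)\le E(R)<\alpha$. So $a_\theta\to\infty$, contradicting quietness.

*Case $R\ge R_2$.* Let $E_2(R)=\sup_{s\ge1}\{sR-\Psi(s)\}$. This function is finite and convex on $(0,\log|A|)$, hence continuous. Choose $R'\in(R,\log|A|)$ with $E_2(R')<\alpha$.

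For $s\ge1$, let $z^{(s)}$ be the probability vector proportional to $(\sigma_i^{1/s})_i$. Its entropy is $\Psi'(s)$, which increases from $R_2$ to $\log|A|$. Choose $s$ with $\Psi'(s)=R'$. Then
$$\sum_iz_i^{(s)}\log\sigma_i=\Psi(s)-sR'=-E_2(R').$$
There are $e^{R'd-o(d)}>k$ indices $J$ whose empirical distribution is within $O(1/d)$ of $z^{(s)}$. For all of them $m\sigma_J\to\infty$, contradicting (7).

*Case $R_1\le R<R_2$.* Under the density $\ell_a^2q/\operatorname{tr}K$, the variable $\log\ell_a$ has mean $R_1$ and finite variance. The variance is positive, because the $w_a$ are distinct and mutually absolutely continuous. Since $\log(\tau k)\ge R_1d-O(\log d)$, the central limit theorem shows that the left side of (8) is at least $me^{d\Psi(1)}/3$ for large $d$.

The numbers $\sigma_Je^{-d\Psi(1)}$ form a product distribution with entropy $R_2d$. As $R<R_2$, the law of large numbers shows that its $k$ largest entries have total mass $o(1)$. So (8) forces $me^{d\Psi(1)}=O(k)$, contradicting $\alpha>R-\Psi(1)$. ∎

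The three cases used only $\alpha>E_1(R)$, $\alpha>E_2(R)$ and $\alpha>R-\Psi(1)$, respectively. Each of these expressions is nonnegative in its range. Exact recovery forces $\mathrm{Adv}\to1$, because $k/N\to0$. Part 1 therefore shows that $E(R)$ equals the respective expression in each range, as stated in Section 6.1.
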